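# A MULTILEVEL ALGORITHM FOR CONVEX QUADRATIC SEMIDEFINITE OPTIMIZATION GOVERNED BY AN AVERAGED CONDITION NUMBER

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of $C\bullet X+\frac12X\bullet QX$ over the positive semidefinite cone, where $Q$ is a positive definite $n\times n$ matrix with eigenvalues $\lambda_i$ and condition number $\kappa$. The known bound for the fast gradient method is $O(\sqrt\kappa\log\frac1\varepsilon)$ spectral decompositions. We replace $\sqrt\kappa$ essentially by the *average* $\bar\kappa$ of the numbers $(\lambda_i/\lambda_j)^{1/4}$. In exact arithmetic, if a product or spectral decomposition of order $N$ costs $O(N^\omega)$ with $2<\omega\le3$, our algorithm needs $O(n^\omega\bar\kappa^{1+\delta}\log^{2\omega+1}\frac{n\kappa}{\varepsilon})$ operations for any fixed $\delta>0$. It costs only polylogarithmically many spectral decompositions when the eigenvalues follow a power law of exponent below $4\omega$, and, with probability $0.99$, for the semidefinite Procrustes problem with a square Gaussian data matrix. A cutting plane method extends the result to problems with linear constraints, given a bound on a Lagrange multiplier.

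**Keywords.** Convex quadratic semidefinite optimization, semidefinite Procrustes problem, multilevel method, rational Krylov subspace, interior-point algorithm.

**Mathematics Subject Classification.** 90C22, 90C25, 65F60.

## INTRODUCTION

Write $S^n$ for the space of real symmetric $n\times n$ matrices and $S^n_+$ for its positive semidefinite cone. Bai, Wang and Luo [2] studied the convex quadratic semidefinite optimization (CQSDO) problem

$$
(P)\qquad \min\Big\{C\bullet X+\tfrac12X\bullet QX:\ A_i\bullet X=b_i\ \ (i=1,\dots,m),\ \ X\succeq0\Big\}.
$$

In much of the CQSDO literature $Q$ is an operator on $S^n$. In [2] it is an $n\times n$ matrix, although the analysis there uses only monotonicity. We ask what this matrix form is worth: *how much of the spectrum of $Q$ must be ill-conditioned before $(P)$ costs substantially more than one projection onto $S^n_+$?*

Throughout, $Q$ has eigenvalues $\lambda_1\ge\dots\ge\lambda_n>0$, and $\kappa=\lambda_1/\lambda_n$. The core of the question is the case $m=0$, which we call $(P_0)$. With $Q=A^TA$ and $C=-\frac12(A^TB+B^TA)$, it is the positive semidefinite Procrustes problem $\min_{X\succeq0}\|AX-B\|_F$. Rank-deficient Procrustes problems reduce to the full-rank case [8].

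Two kinds of complexity bound are known to us. The interior-point algorithm of [2], built on the direction of Darvay [5], takes $O(\sqrt n\log\frac n\varepsilon)$ iterations. Each one solves a linear system of order $n(n+1)/2$, which takes $O(n^6)$ operations by elimination. Toh [14] treats such systems by preconditioned iterative methods. On the other side, Gillis and Sharma [8] apply the fast gradient method. An iteration then costs one spectral decomposition, and the iteration bound is $O(\sqrt\kappa\log\frac1\varepsilon)$. For a square Gaussian matrix $A$, where $\kappa$ is typically of order $n^2$, this amounts to about $n$ decompositions.

We show that ill-conditioning caused by $r$ eigenvalues can be handled with matrices of order roughly $r$. Define

$$
\kappa_r=\frac{\lambda_r}{\lambda_{n+1-r}}\quad(1\le r\le\lceil n/2\rceil),\qquad
\bar\kappa=\frac{\operatorname{Tr}(Q^{1/4})\operatorname{Tr}(Q^{-1/4})}{n^2}\le\kappa^{1/4}.
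$$

Suppose that matrix operations of order $N$ cost $O(N^\omega)$, in the model stated below. For every fixed $\delta>0$ we solve $(P_0)$ in

$$
O\Big(\log^{2\omega+1}\frac{n\kappa}{\varepsilon}\cdot\max_r\ (n/r)^\delta\,r^\omega\,\kappa_r^{1/4+\delta}\Big)
$$

operations. The table lists consequences of this bound and of a variant for a few extreme eigenvalues. It takes $\omega=3$ and omits powers of $\log(n\kappa/\varepsilon)$.

| Spectrum of $Q$ | Fast gradient bound [8] | This paper |
|---|---|---|
| arbitrary | $n^3\kappa^{1/2}$ | $n^3\bar\kappa^{1+\delta}$ |
| $\lambda_j\asymp j^{-\alpha}$ or $\lambda_{n+1-j}\asymp j^{\alpha}$, $\alpha<12$ | $n^{3+\alpha/2}$ | $n^3$ |
| well conditioned apart from $n^\beta$ eigenvalues, $\beta<6/13$ | $n^3\kappa^{1/2}$ | $n^3$ |
| $Q=A^TA$, $A$ square Gaussian (probability $0.99$) | $n^4$ | $n^3$ |

For linear systems, bounds in terms of averaged condition numbers were obtained by Dereziński and Sidford [6]. Two obstacles arise for $(P_0)$. First, $r$ outlying eigenvalues of $Q$ can produce about $rn$ outlying eigenvalues of the Hessian. Second, a preconditioner is useful only if one can project onto $S^n_+$ in its norm. Our main tool is a compression result, Lemma 4.2. If all but $r$ eigenvalues of $Q$ coincide, then $(P_0)$ reduces, to any accuracy, to a problem *of the same form* whose order is $r$ times a squared logarithm. Since the form is preserved, the reduction can be applied recursively.

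Several ingredients come from earlier work. Recursive preconditioning is familiar from [1, 13], and Chen, Peng and Wang [4] used it for a Laplacian problem with sign constraints. The outer iteration is Peaceman–Rachford splitting [9], with the contraction factor given in [7]. Root-exponential rational approximation of $|x|$ is due to Newman [11]. Lemma 4.1 is a version of the exactness property of rational Krylov updates of Beckermann, Cortinovis, Kressner and Schweitzer [3]. The scaling in Section 1.1, which alone lowers $\kappa^{1/2}$ to $\kappa^{1/4}$, is elementary, and we claim no novelty for it. Our contribution is the compression of the conic problem and the multilevel bound that follows from it.

Section 1 collects the preliminaries. Section 2 introduces two reductions, and Section 3 combines them into the algorithm. Section 4 contains the analysis and the complexity bounds. Section 5 concludes.

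We use the following notation. $E$ is the identity matrix, $A\bullet B=\operatorname{Tr}(A^TB)$, and $A\circ B$ is the entrywise product. The block diagonal matrix with blocks $A,B$ is $A\oplus B$, and empty blocks are allowed. For symmetric $A$, the matrix $A_+$ is obtained by replacing the negative eigenvalues by zero. We let $0<\varepsilon\le\frac12$ and $L=\log(n\kappa/\varepsilon)$.

We count exact real operations, including elementary scalar functions. A matrix product, a linear solve or a symmetric spectral decomposition of order $N$ is charged $O(N^\omega)$ operations, where $2<\omega\le3$ is fixed. The classical count is $\omega=3$.

## 1. PRELIMINARIES

### 1.1. Weighted projections

**Definition 1.1.** For $u\in\mathbb R^N$ and $Y\in S^N$, put

$$
(H_uY)_{ij}=\cosh(u_i-u_j)Y_{ij},\qquad \|Y\|_u^2=Y\bullet H_uY .
$$

Let $\Pi_u$ be the projection onto $S^N_+$ in the norm $\|\cdot\|_u$.

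Clearly $\|H_u^{-1}Y\|_u\le\|Y\|_F\le\|Y\|_u$. We use the standard properties of a projection onto a closed convex cone. The maps $\Pi_u$ and $2\Pi_u-\mathrm{id}$ are nonexpansive in $\|\cdot\|_u$. Both $\Pi_uW$ and $W-\Pi_uW$ have $u$-norm at most $\|W\|_u$. Finally,

$$
Y=\Pi_uW\iff Y\succeq0,\quad S:=H_u(Y-W)\succeq0,\quad YS=0. \tag{1.1}
$$

After one spectral decomposition we may assume that $Q=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$. Put

$$
t_i=\tfrac12\log\lambda_i,\qquad Y=Q^{1/4}XQ^{1/4},\qquad W^0=-H_t^{-1}(Q^{-1/4}CQ^{-1/4}). \tag{1.2}
$$

Then $X\bullet QX=\sum_{i,j}\frac12(\lambda_i+\lambda_j)X_{ij}^2=\|Y\|_t^2$, so the objective is $\frac12\|Y-W^0\|_t^2$ plus a constant. Hence the solution $X^*$ of $(P_0)$ satisfies

$$
X^*=Q^{-1/4}(\Pi_tW^0)Q^{-1/4},\qquad\text{and}\qquad \|W^0\|_t\le\lambda_n^{-1/2}\|C\|_F. \tag{1.3}
$$

### 1.2. A rational matrix function

**Lemma 1.2.** *Let $R>0$, let $q\ge1$ be an integer, and put $s_j=Re^{j/q}$. The function*

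$$
f(x)=\frac x2+\frac1{\pi q}\sum_{|j|\le q^2}\frac{s_jx^2}{x^2+s_j^2}
$$

*satisfies $|f(x)-\max(x,0)|\le Re^{-q}$ for $|x|\le R$.*

*Proof.* By scaling we may take $R=1$. The case $x=0$ is trivial, so let $v=\log|x|$. Poisson summation gives

$$
\frac2{\pi q}\sum_{j\in\mathbb Z}\frac{s_jx^2}{x^2+s_j^2}
=\frac{|x|}{\pi q}\sum_{j\in\mathbb Z}\operatorname{sech}\Big(\frac jq-v\Big)
=|x|\sum_{k\in\mathbb Z}\operatorname{sech}(\pi^2kq)\cos(2\pi kqv).
$$

This differs from $|x|$ by at most $5e^{-\pi^2q}$. The $j$th summand in the first sum is at most $e^{-|j|/q}$, so dropping the terms with $|j|>q^2$ changes the left side by at most $\frac4\pi e^{-q}$. The total error is below $2e^{-q}$, and $\max(x,0)=\frac12(x+|x|)$. $\square$

### 1.3. The full-Newton step method

At the coarsest level we use the algorithm of [2]. We include its short analysis in our variables, in which a starting point is explicit.

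**Lemma 1.3.** *Let $u\in\mathbb R^N$ satisfy $|u_i-u_j|\le\frac12\log\kappa$ for all $i,j$, and let $0<\zeta<1$. A matrix $Y$ with $\|Y-\Pi_uW\|_u\le\zeta\|W\|_u$ can be computed in $O(N^{2\omega+1/2}\log(2N\kappa/\zeta))$ operations.*

*Proof.* Assume $W\neq0$. We keep $Y\succ0$ and $S=H_u(Y-W)\succ0$. Let $V$ be the common image of $Y/\sqrt\mu$ and $S/\sqrt\mu$ under the Nesterov–Todd scaling [10], so that $V^2$ is similar to $YS/\mu$.

Start from $Y=\xi E$ and $\mu=\xi^2$, where $\xi=2\|H_uW\|_F$. Since $H_uE=E$, we have $S=\xi E-H_uW$. Thus $\|E-V\|_F\le\|E-V^2\|_F=\frac12$.

The scaled directions $D_Y,D_S$ of [2] are determined by $\Delta S=H_u\Delta Y$ and $D_Y+D_S=2(E-V)$. As $D_Y\bullet D_S\ge0$, the matrix $F=\frac12(D_Y-D_S)$ has $\|F\|_F\le\|E-V\|_F\le\frac12$. After the full step the scaled iterates are $E+F$ and $E-F$ (compare [12]). They are positive definite, and the new $V^2$ is similar to $E-F^2$. In particular $Y\bullet S\le N\mu$.

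Now replace $\mu$ by $(1-\theta)\mu$, where $\theta=1/(8\sqrt N)$. The new value of $\|E-V\|_F$ is at most

$$
\frac{\theta\sqrt N+\|F\|_F^2}{\sqrt{1-\theta}}<\frac12,
$$

so the step can be repeated.

If $(Y^*,S^*)$ solves (1.1), then $\|Y-Y^*\|_u^2=(Y-Y^*)\bullet(S-S^*)\le Y\bullet S$. Since $\xi^2\le4\sqrt\kappa\|W\|_u^2$, it suffices to take $O(\sqrt N\log(2N\kappa/\zeta))$ steps. Each costs $O(N^{2\omega})$ operations. $\square$

## 2. THE TWO REDUCTIONS

### 2.1. Collapsing an interval

Let $I=[a,a']$. The *collapse* of $u$ over $I$ is the vector $v$ with

$$
v_i=\min(u_i-a,0)+\max(u_i-a',0).
$$

Thus $v_i=0$ whenever $u_i\in I$, and $0\le|u_i-u_j|-|v_i-v_j|\le a'-a$. Put

$$
\gamma=e^{(a'-a)/2},\qquad \rho_{ij}=\frac{\cosh(u_i-u_j)}{\gamma\cosh(v_i-v_j)}. \tag{2.1}
$$

Since $\cosh x\le\cosh(x+y)\le e^y\cosh x$ for $x,y\ge0$, we have

$$
\gamma^{-1}\le\rho_{ij}\le\gamma. \tag{2.2}
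$$

This will let us approximate $\Pi_u$ by about $\gamma$ approximate evaluations of $\Pi_v$.

### 2.2. Compressing the zero entries

Let $v\in\mathbb R^N$ have $r$ nonzero entries, which we place first. Let $q\ge1$ be an integer. For $0\ne Z\in S^N$ write

$$
Z=\begin{pmatrix}Z_{11}&B^T\\B&D\end{pmatrix},\qquad Z_{11}\in S^r.
$$

We call the leading $r\times r$ block of a matrix its *corner*. Put $R=2\sqrt\kappa\,\|Z\|_v$ and $s_j=Re^{j/q}$.

If $N\le8q^2r$, let $U_0=E$. Otherwise, let the columns of $U_0$ be an orthonormal basis of the span of the columns of

$$
B,\qquad (D^2+s_j^2E)^{-1}B,\qquad D(D^2+s_j^2E)^{-1}B\qquad(|j|\le q^2). \tag{2.3}
$$

In both cases the range of $U_0$ contains the columns in (2.3), and $U=E_r\oplus U_0$ has

$$
\hat N\le\min\{N,\,8q^2r\} \tag{2.4}
$$

columns. Let $\hat v\in\mathbb R^{\hat N}$ consist of $v_1,\dots,v_r$ followed by zeros. Put $\hat Z=U^TZU$ and $\hat D=U_0^TDU_0$, and define the affine maps

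$$
\mathcal I(\hat Y)=(0\oplus D_+)+U\big(\hat Y-0\oplus\hat D_+\big)U^T,\qquad
\mathcal R(Y)=(0\oplus\hat D_+)+U^T\big(Y-0\oplus D_+\big)U. \tag{2.5}
$$

Because $U$ mixes only coordinates on which $v$ vanishes, $H_v(U\hat YU^T)=U(H_{\hat v}\hat Y)U^T$. So $\hat Y\mapsto U\hat YU^T$ is an isometry from $\|\cdot\|_{\hat v}$ to $\|\cdot\|_v$, with adjoint $Y\mapsto U^TYU$. In these norms it follows that

$$
\mathcal I\text{ preserves distances},\quad \mathcal R\text{ is nonexpansive},\quad \mathcal R\circ\mathcal I=\mathrm{id},\quad \|\hat Z\|_{\hat v}\le\|Z\|_v. \tag{2.6}
$$

All these objects can be computed and applied in $O(N^\omega)$ operations. Indeed, (2.3) is formed only when it has fewer than $N$ columns, and one spectral decomposition of $D$ serves for all of them.

## 3. THE GENERIC MULTILEVEL ALGORITHM

Fix integers $b\ge2$ and $1\le s\le\lceil n/2\rceil$. Let

$$
r_1=\lceil n/2\rceil,\qquad r_{\ell+1}=\max\{s,\lceil r_\ell/b\rceil\},
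$$

and let $p$ be the first index with $r_p=s$. For $1\le\ell\le p$, let $t^{(\ell)}$ be the collapse of $t$ over $[t_{n+1-r_\ell},\,t_{r_\ell}]$. It has at most $2(r_\ell-1)$ nonzero entries.

The only *vector of level $0$* is $t$. A *vector of level $\ell\ge1$* consists of the nonzero entries of $t^{(\ell)}$ and some zeros. Its entries, and their differences, are at most $\frac12\log\kappa$ in absolute value. Put

$$
I_0=[t_{n+1-r_1},\,t_{r_1}],\qquad
I_\ell=[t_{n+1-r_{\ell+1}}-t_{n+1-r_\ell},\ t_{r_{\ell+1}}-t_{r_\ell}]\quad(1\le\ell<p).
$$

For $\ell\ge1$ the interval $I_\ell$ contains $0$. Collapsing a vector of level $\ell$ over $I_\ell$ gives a vector of level $\ell+1$. The numbers $\gamma_\ell$ attached to $I_\ell$ by (2.1) telescope:

$$
\gamma_0\gamma_1\cdots\gamma_{\ell-1}=\kappa_{r_\ell}^{1/4}\qquad(1\le\ell\le p). \tag{3.1}
$$

The accuracy parameters are

$$
q=\big\lceil\log(10^6n^5\kappa^3/\varepsilon)\big\rceil=O(L),\qquad \zeta=20\kappa\sqrt n\,e^{-q}. \tag{3.2}
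$$

The algorithm is given in Figure 1.

---

**Multilevel Algorithm for $(P_0)$**

**Input:** $Q\succ0$ and $C$; an accuracy $\varepsilon$; integers $b$ and $s$.

**begin**

1. Compute $t$ and $W^0$ from (1.2), and set $Y:=0$.
2. Repeat $\lceil\log_2(2\kappa/\varepsilon)\rceil$ times: $Y:=\mathrm{Cycle}_0(t,W^0,Y)$.
3. Return $X:=Q^{-1/4}Y_+Q^{-1/4}$.

**end**

**procedure** $\mathrm{Cycle}_\ell(u,W,Y)$

1. If the order is zero, return the empty matrix. If $\ell=p$, return the matrix given by Lemma 1.3.
2. Let $v$ be the collapse of $u$ over $I_\ell$, with $\gamma$ and $\rho$ as in (2.1).
3. Repeat $\lceil\gamma\log(4\gamma)\rceil$ times:
   - (a) set $Z:=Y+\rho\circ(W-Y)$; if $Z=0$, set $P:=0$ and go to (e);
   - (b) form $\hat v,\hat Z,\mathcal I,\mathcal R$ from $(v,Z)$, and set $\hat Y:=\mathcal R(Y)$;
   - (c) repeat $\lceil\log_2(16\gamma)\rceil$ times: $\hat Y:=\mathrm{Cycle}_{\ell+1}(\hat v,\hat Z,\hat Y)$;
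   - (d) set $P:=\mathcal I(\hat Y)$;
   - (e) set $Y_{ij}:=Y_{ij}+2(P_{ij}-Y_{ij})/(1+\rho_{ij})$ for all $i,j$.
4. Return $Y$.

---

FIGURE 1. The multilevel algorithm.

## 4. ANALYSIS OF THE ALGORITHM

We first show that compression almost preserves the projection. We then prove that every cycle halves the error up to a negligible term, and finally we count operations. The first two lemmas use the notation of Section 2.2.

**Lemma 4.1.** *Let $K\in S^N$ have an arbitrary corner $K_{11}$, lower right block $D$, and lower left block $B'=BT$ for some $r\times r$ matrix $T$. Put $\hat K=U^TKU$. If $\|K\|_2\le R$, then*

$$
\|K_+-\mathcal I(\hat K_+)\|_F\le4\sqrt N\,Re^{-q}.
$$

*Proof.* Consider the identity

$$
g(K)-0\oplus g(D)=U\big(g(\hat K)-0\oplus g(\hat D)\big)U^T. \tag{4.1}
$$

It holds for $g(x)=1$. It holds for $g(x)=x$ because $U_0U_0^TB'=B'$.

Next let $z=\mathrm is_j$ with $|j|\le q^2$, and put $J=(D-zE)^{-1}B'$. Block inversion gives

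$$
(K-zE)^{-1}-0\oplus(D-zE)^{-1}=\begin{pmatrix}E\\-J\end{pmatrix}\big(K_{11}-zE-B'^TJ\big)^{-1}\begin{pmatrix}E\\-J\end{pmatrix}^T,
$$

where the transpose is taken without conjugation. By (2.3), the real and imaginary parts of $J$ lie in the range of $U_0$, so $J=U_0\hat J$ for some $\hat J$. With $\hat B'=U_0^TB'$ we get $(\hat D-zE)\hat J=\hat B'$ and $\hat B'^T\hat J=B'^TJ$. Comparing with the same formula for $\hat K$ proves (4.1) for $g(x)=1/(x-z)$.

Since
$$
\frac{x^2}{x^2+s_j^2}=1-s_j\operatorname{Im}\frac1{x-\mathrm is_j},
$$
the identity (4.1) holds for the function $f$ of Lemma 1.2. The matrices $K,D,\hat K,\hat D$ all have spectral norm at most $R$. Replacing $f$ by the positive part therefore changes each of the four terms by at most $\sqrt NRe^{-q}$ in Frobenius norm. $\square$

The subspace in Lemma 4.1 does not depend on the corner. This is what we need, because the unknown solution will enter only through the corner.

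**Lemma 4.2** (Compression). *Suppose that $N\le n$ and $|v_i|\le\frac12\log\kappa$ for all $i$. Then*

$$
\|\Pi_vZ-\mathcal I(\Pi_{\hat v}\hat Z)\|_v\le\zeta\|Z\|_v .
$$

*Proof.* Put $c_i=\cosh v_i\in[1,\sqrt\kappa]$ and $\Gamma=\operatorname{diag}(\sqrt{c_i})$, and define $\hat\Gamma$ from $\hat v$ in the same way. Then $\Gamma U=U\hat\Gamma$, and

$$
\cosh(v_i-v_j)=c_ic_j(1-\tanh v_i\tanh v_j)\le2c_ic_j. \tag{4.2}
$$

In particular, $H_vY$ and $\Gamma^2Y\Gamma^2$ agree outside the corner for every $Y$. The same holds for $\hat v$.

Let $\hat Y=\Pi_{\hat v}\hat Z$ and $\hat S=H_{\hat v}(\hat Y-\hat Z)$, and set

$$
\hat K=\hat\Gamma\hat Y\hat\Gamma-\hat\Gamma^{-1}\hat S\hat\Gamma^{-1}.
$$

By (1.1), the two terms are positive semidefinite and their product is zero. Hence $\hat K_+=\hat\Gamma\hat Y\hat\Gamma$. Outside the corner, $\hat K$ agrees with $\hat\Gamma\hat Z\hat\Gamma$.

Let $K\in S^N$ have the corner of $\hat K$ and agree with $\Gamma Z\Gamma$ elsewhere. Then $K$ has the form required in Lemma 4.1, and $U^TKU=\hat K$. By (2.6) and (4.2),

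$$
\|\hat\Gamma\hat Y\hat\Gamma\|_F^2\le\kappa\|Z\|_v^2,\qquad
\|\hat\Gamma^{-1}\hat S\hat\Gamma^{-1}\|_F^2\le2\|\hat Y-\hat Z\|_{\hat v}^2\le2\|Z\|_v^2 .
$$

The part of $K$ outside the corner has Frobenius norm at most $\|Z\|_v$. Therefore $\|K\|_F^2\le(\kappa+3)\|Z\|_v^2\le R^2$. By Lemma 4.1, the matrix $\Delta=K_+-\mathcal I(\hat K_+)$ satisfies

$$
\|\Delta\|_F\le8\sqrt{\kappa n}\,e^{-q}\|Z\|_v. \tag{4.3}
$$

Now define

$$
Y=\Gamma^{-1}K_+\Gamma^{-1},\qquad S=\Gamma(K_+-K)\Gamma .
$$

These matrices are positive semidefinite, and $YS=0$. Since $\Gamma$ and $\hat\Gamma$ act as the identity on the lower block, we have $Y-\mathcal I(\hat Y)=\Gamma^{-1}\Delta\Gamma^{-1}$. So (4.2) gives

$$
\|Y-\mathcal I(\hat Y)\|_v\le\sqrt2\,\|\Delta\|_F. \tag{4.4}
$$

Consider the residual $G=S-H_v(Y-Z)$. It vanishes outside the corner, where $K$ agrees with $\Gamma Z\Gamma$. The corners of $Z$ and $\hat Z$ coincide. The corners of $Y$ and $S$ differ from those of $\hat Y$ and $\hat S$ by the corners of $\Gamma^{-1}\Delta\Gamma^{-1}$ and $\Gamma\Delta\Gamma$, respectively. Using $\hat S=H_{\hat v}(\hat Y-\hat Z)$ and (4.2), we find

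$$
G_{ij}=\sqrt{c_ic_j}\,\tanh v_i\,\tanh v_j\,\Delta_{ij}\qquad(i,j\le r).
$$

Hence $\|G\|_F\le\sqrt\kappa\|\Delta\|_F$. By (1.1), $Y=\Pi_v(Z-H_v^{-1}G)$, and so

$$
\|Y-\Pi_vZ\|_v\le\|H_v^{-1}G\|_v\le\sqrt\kappa\,\|\Delta\|_F .
$$

Combining this with (4.3) and (4.4) proves the lemma, since $8(1+\sqrt2)<20$. $\square$

Define $\eta_p=\zeta$ and $\eta_\ell=16\gamma_\ell^{3/2}\eta_{\ell+1}$ for $\ell<p$. We have $2^p\le4n$, so (3.1) and (3.2) give

$$
\zeta\le\eta_\ell\le\eta_0\le(4n)^4\kappa^{3/8}\zeta\le\frac{\varepsilon}{4\kappa}. \tag{4.5}
$$

**Lemma 4.3.** *Let $u\in\mathbb R^N$ be a vector of level $\ell$, with $N\le n$. For all $W,Y\in S^N$,*

$$
\|\mathrm{Cycle}_\ell(u,W,Y)-\Pi_uW\|_u\le\tfrac12\|Y-\Pi_uW\|_u+\eta_\ell\|W\|_u .
$$

*Proof.* For $\ell=p$ this is Lemma 1.3. Let $\ell<p$, assume the claim at level $\ell+1$, and write $\eta=\eta_{\ell+1}$ and $\gamma=\gamma_\ell$. Since $\eta_\ell\le\frac12$, we have $\eta\le1/(32\gamma)$.

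Put $Y^*=\Pi_uW$ and $Z^*=Y^*+\rho\circ(W-Y^*)$. Then $H_v(Y^*-Z^*)=\gamma^{-1}H_u(Y^*-W)$, so $Y^*=\Pi_vZ^*$ by (1.1). As $\rho_{ij}^2\le\gamma\rho_{ij}$, we also have

$$
\|Z^*\|_v\le\|Y^*\|_u+\|W-Y^*\|_u\le2\|W\|_u .
$$

We measure the error by

$$
d(Y)=\|(1+\rho)\circ(Y-Y^*)\|_v,
$$

where $1\pm\rho$ is understood entrywise. By (2.2), $4\rho_{ij}\le(1+\rho_{ij})^2\le4\gamma\rho_{ij}$. Therefore

$$
2\gamma^{-1/2}\|Y-Y^*\|_u\le d(Y)\le2\|Y-Y^*\|_u. \tag{4.6}
$$

Consider one pass through (a)–(e). We have $Z-Z^*=(1-\rho)\circ(Y-Y^*)$ and

$$
\frac{|1-\rho_{ij}|}{1+\rho_{ij}}\le\frac{\gamma-1}{\gamma+1}\le1-\frac1\gamma .
$$

Together with $\|Y-Y^*\|_v\le d(Y)$, this yields

$$
\|Z-Z^*\|_v\le\big(1-\tfrac1\gamma\big)d(Y),\qquad
\|Y-\Pi_vZ\|_v\le2d(Y),\qquad
\|Z\|_v\le2\|W\|_u+d(Y). \tag{4.7}
$$

Next we estimate the error of $P$, which is zero if $Z=0$. By (2.6) and Lemma 4.2, the starting point $\mathcal R(Y)$ lies within $\|Y-\Pi_vZ\|_v+\zeta\|Z\|_v$ of $\Pi_{\hat v}\hat Z$. By the induction hypothesis, the cycles in (c) multiply this distance by at most $1/(16\gamma)$ and add at most $2\eta\|Z\|_v$. Applying $\mathcal I$, and using Lemma 4.2 again together with $\zeta\le\eta$, we obtain

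$$
\|P-\Pi_vZ\|_v\le\frac{\|Y-\Pi_vZ\|_v}{16\gamma}+4\eta\|Z\|_v\le\frac{d(Y)}{4\gamma}+8\eta\|W\|_u. \tag{4.8}
$$

The matrix $Y'$ produced in (e) and the matrix $Y^*$ satisfy

$$
(1+\rho)\circ Y'=2P-Z+\rho\circ W,\qquad (1+\rho)\circ Y^*=2\Pi_vZ^*-Z^*+\rho\circ W .
$$

Subtract these equations. Since $2\Pi_v-\mathrm{id}$ is nonexpansive, (4.7) and (4.8) give

$$
d(Y')\le\|Z-Z^*\|_v+2\|P-\Pi_vZ\|_v\le\big(1-\tfrac1{2\gamma}\big)d(Y)+16\eta\|W\|_u .
$$

After $\lceil\gamma\log(4\gamma)\rceil$ passes from the input $Y$, the value of $d$ is at most

$$
\frac{d(Y)}{2\sqrt\gamma}+32\gamma\eta\|W\|_u .
$$

By (4.6), the output is then within $\frac12\|Y-Y^*\|_u+16\gamma^{3/2}\eta\|W\|_u$ of $Y^*$. $\square$

For $\delta>0$ and $1\le r\le\lceil n/2\rceil$, write

$$
\chi_r=(n/r)^\delta\,\kappa_r^{1/4+\delta}.
$$

From now on, constants in $O(\cdot)$ may depend on $\delta$ and $\omega$.

**Lemma 4.4.** *For every $\delta>0$ there is an integer $b=b(\delta)$ such that one call of $\mathrm{Cycle}_0$ costs*

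$$
O\Big(q^{2\omega}\max_{r\ge s}\chi_r\,r^\omega+q^{4\omega+2}\chi_s\,(s-1)^{2\omega+1/2}\Big)
$$

*operations.*

*Proof.* Choose $c=c(\delta)$ with

$$
\lceil\gamma\log(4\gamma)\rceil\,\lceil\log_2(16\gamma)\rceil\le c\,\gamma^{1+4\delta}\qquad\text{for all }\gamma\ge1,
$$

and then choose $b\ge2$ with $b^\delta\ge2c$. By (3.1), for $\ell\ge1$ both the number of passes at level $\ell-1$ and the number of calls at level $\ell$ are at most

$$
M_\ell=c^\ell\kappa_{r_\ell}^{1/4+\delta}.
$$

For $\ell<p$ we have $r_\ell=\lceil r_1/b^{\ell-1}\rceil\ge2$, so $r_\ell\le2n/b^{\ell-1}$. Since the $r_\ell$ decrease, $b^\ell\le2b^2n/r_\ell$ for all $\ell\le p$. Thus $(2c)^\ell=O((n/r_\ell)^\delta)$, and

$$
M_\ell=O(2^{-\ell}\chi_{r_\ell}).
$$

By (2.4), the order at level $\ell\ge1$ is at most $16q^2(r_\ell-1)$. Since $n\le2r_1$ and $r_{\ell-1}\le br_\ell$, a pass at level $\ell-1$ costs $O(q^{2\omega}r_\ell^\omega)$ operations apart from its recursive calls. Multiplying by $M_\ell$ and summing over $\ell$ gives the first term.

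By Lemma 1.3, each of the at most $M_p$ calls at level $p$ costs $O\big((q^2(s-1))^{2\omega+1/2}q\big)$ operations. These calls have order zero if $s=1$. This gives the second term. $\square$

**Theorem 4.5.** *Fix $\delta>0$ and let $b=b(\delta)$. For all $Q\succ0$, $C\in S^n$ and $1\le s\le\lceil n/2\rceil$, the algorithm returns $X\succeq0$ with*

$$
\|X-X^*\|_F\le\varepsilon\,\frac{\|C\|_F}{\|Q\|_2},
$$

*where $X^*$ solves $(P_0)$. The number of operations is*

$$
O\Big(L^{2\omega+1}\max_{s\le r\le\lceil n/2\rceil}\chi_r\,r^\omega+L^{4\omega+3}\chi_s\,(s-1)^{2\omega+1/2}\Big). \tag{4.9}
$$

*Proof.* The initial error is $\|\Pi_tW^0\|_t\le\|W^0\|_t$. By Lemma 4.3 and (4.5), the final $Y$ satisfies

$$
\|Y-\Pi_tW^0\|_F\le\Big(\frac\varepsilon{2\kappa}+2\eta_0\Big)\|W^0\|_t\le\frac\varepsilon\kappa\|W^0\|_t .
$$

Passing to $Y_+$ does not increase this distance. By (1.3),

$$
\|X-X^*\|_F\le\frac{\varepsilon\|C\|_F}{\kappa\lambda_n}=\frac{\varepsilon\|C\|_F}{\lambda_1}.
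$$

The algorithm makes $O(L)$ calls of $\mathrm{Cycle}_0$, and $q=O(L)$. Lemma 4.4 now gives (4.9). $\square$

The choice $s=1$ gives the bound stated in the Introduction. A larger $s$ hands the $2(s-1)$ most extreme eigenvalues to the interior-point method, after which they affect the cost only through $L$.

**Corollary 4.6.** *Problem $(P_0)$ can be solved to the accuracy of Theorem 4.5 within the following numbers of operations.*

(I) *$O(n^\omega\bar\kappa^{1+\delta}L^{2\omega+1})$, for every $Q\succ0$ and every fixed $\delta>0$.*

(II) *$O(n^\omega L^{2\omega+1})$, if $\kappa_r=O((n/r)^\alpha)$ uniformly in $r$ for a fixed $\alpha<4\omega$. This covers $\lambda_j\asymp j^{-\alpha}$ and $\lambda_{n+1-j}\asymp j^\alpha$ with $0\le\alpha<4\omega$.*

(III) *$O(n^\omega L^{4\omega+3})$, if $\kappa_s=O(1)$ for some $s=O(n^\beta)$ with a fixed $\beta<2\omega/(4\omega+1)$.*

*Proof.* For (I) and (II) take $s=1$. Keeping only the pairs with $i\le r$ and $j\ge n+1-r$ in $n^2\bar\kappa=\sum_{i,j}(\lambda_i/\lambda_j)^{1/4}$ shows that $\kappa_r^{1/4}\le(n/r)^2\bar\kappa$. Hence

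$$
\chi_r\,r^\omega\le n^\omega\,\bar\kappa^{1+4\delta}(r/n)^{\omega-2-9\delta}.
$$

Taking $9\delta\le\omega-2$ and renaming $\delta$ gives (I).

For (II), choose $\delta$ with $\delta+\alpha(\frac14+\delta)\le\omega$. For (III), use the given $s$ and choose $\delta$ with $\delta+\beta(2\omega+\frac12)\le\omega$. $\square$

The next corollary bounds the smoothed complexity of the Procrustes problem. The choice $A_0=0$, $\sigma=1$ is the square Gaussian case.

**Corollary 4.7.** *Let $A=A_0+\sigma n^{-1/2}\Omega$, where $A_0\in\mathbb R^{n\times n}$, $\|A_0\|_F^2\le n$, $0<\sigma\le1$, and $\Omega$ has independent standard normal entries. Put $Q=A^TA$ and fix $\delta>0$. With probability at least $0.99$, problem $(P_0)$ is solved for every $C$, to the accuracy of Theorem 4.5, in*

$$
O\Big(n^\omega\sigma^{-1/2-\delta}\log^{2\omega+1}\frac n{\sigma\varepsilon}\Big)
$$

*operations.*

*Proof.* Let $A'$ consist of the first $n-k$ columns of $A$, and let $d_j$ be the distance of its $j$th column from the span of the others. Then $\operatorname{Tr}\big((A'^TA')^{-1}\big)=\sum_jd_j^{-2}$. Conditionally on the other columns, $nd_j^2/\sigma^2$ is a noncentral chi-square variable with $k+1$ degrees of freedom, so it stochastically dominates the central one. For $2\le k\le n/2$, interlacing gives

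$$
\mathbb E\,\frac{k}{\lambda_{n+1-2k}}\le\mathbb E\operatorname{Tr}\big((A'^TA')^{-1}\big)\le\frac{n^2}{\sigma^2(k-1)}.
$$

By Jensen's inequality, $\mathbb E\,\lambda_{n+1-r}^{-1/4}=O\big(\sqrt{n/(\sigma r)}\big)$ for $4\le r\le n$.

For $k=0$ we have $\lambda_n\ge\min_jd_j^2/n$, so $\mathbb P(\sqrt{\lambda_n}\le x)\le n^2x/\sigma$. Integrating this tail bound gives $\mathbb E\,\lambda_n^{-1/4}\le2n/\sqrt\sigma$, which covers $r\le3$.

Summing over $r$ gives $\mathbb E\operatorname{Tr}(Q^{-1/4})=O(n/\sqrt\sigma)$. Moreover, $\mathbb E\operatorname{Tr}Q\le2n$ and $\operatorname{Tr}(Q^{1/4})\le n(\operatorname{Tr}Q/n)^{1/4}$. By Markov's inequality, with probability at least $0.99$ we have both $\bar\kappa=O(\sigma^{-1/2})$ and $\kappa=O(n^5/\sigma^2)$. Corollary 4.6(I) completes the proof. $\square$

Finally we restore the linear constraints. Let $T(Q)$ be the smallest value over $s$ of the expression in (4.9) with the powers of $L$ removed.

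**Corollary 4.8.** *Let $m\ge1$ and $Q\succ0$, and scale $(P)$ so that $\|Q\|_2=1$, $\|C\|_F\le1$ and $\sum_i\|A_i\|_F^2\le1$. Suppose that $(P)$ has a solution $X^*$ with a Lagrange multiplier $y^*$, and that a bound $M\ge\max\{1,\|y^*\|\}$ is given. Then a matrix $X\succeq0$ with $\|X-X^*\|_F\le\varepsilon$ can be computed in*

$$
O\big(m\,(T(Q)+mn^2+m^3)\big)\cdot\log^{O(1)}(mn\kappa M/\varepsilon)
$$

*operations.*

*Proof.* Let $X(y)$ solve $(P_0)$ with $C$ replaced by $C-\sum_iy_iA_i$, so that $X(y^*)=X^*$. Put $g(y)=(A_i\bullet X(y)-b_i)_{i=1}^m$. Strong convexity gives

$$
g(y)^T(y-y^*)\ge\kappa^{-1}\|X(y)-X^*\|_F^2\ge\kappa^{-1}\|g(y)\|^2. \tag{4.10}
$$

Set $\tau=\varepsilon^2/(36\kappa M)$ and $\nu=\tau^2/(8\kappa M)$, and let $\mathcal B$ be the ball of radius $\nu$ about $y^*$. We describe a routine which, given $y$, either stops with the required matrix or separates $y$ strictly from $\mathcal B$.

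If $\|y\|>2M$, the vector $y$ is itself a separating direction. Otherwise, use Theorem 4.5 to compute $X\succeq0$ with $\|X-X(y)\|_F\le\nu$, and put $\tilde g=(A_i\bullet X-b_i)_i$.

If $\|\tilde g\|\le2\tau$, then $\|g(y)\|\le3\tau$. By (4.10), $\|X(y)-X^*\|_F^2\le9\kappa M\tau=\varepsilon^2/4$, and we stop with $X$.

If $\|\tilde g\|>2\tau$, then $\|g(y)\|\ge\frac12\|\tilde g\|$. For every $y'\in\mathcal B$, (4.10) gives

$$
\tilde g^T(y-y')\ge\frac{\|\tilde g\|^2}{4\kappa}-3M\nu-\nu\|\tilde g\|>0,
$$

so $\tilde g$ separates $y$ from $\mathcal B$.

Vaidya's method [15], given a separation routine for a ball of radius $\nu$ inside $[-2M,2M]^m$, reaches a point of the ball within $O(m\log(mM/\nu))$ queries, using $O(m^3)$ further operations per query. A point of $\mathcal B$ cannot be strictly separated from $\mathcal B$, so our routine stops by then. $\square$

## 5. CONCLUSIONS

When the quadratic term of a CQSDO problem is given by a positive definite matrix, the dependence on its condition number can be reduced to logarithmic factors. Without linear constraints, the $r$ largest and $r$ smallest eigenvalues can be treated on matrices of order about $r$. The cost is then governed by the average of $(\lambda_i/\lambda_j)^{1/4}$. For power-law spectra of exponent below $4\omega$, and for typical square Gaussian data, it is within logarithmic factors of the cost of one spectral decomposition.

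Our results are bounds in exact arithmetic. We have not analysed rounding errors or tested the method, and the constants and logarithmic powers are not optimized. We do not know whether the exponent $1/4$ can be lowered, or whether the factor $m$ in Corollary 4.8 can be avoided.

## REFERENCES

[1] O. Axelsson and P.S. Vassilevski, Algebraic multilevel preconditioning methods. I. *Numer. Math.* **56** (1989) 157–177.

[2] Y.Q. Bai, F.Y. Wang and X.W. Luo, A polynomial-time interior-point algorithm for convex quadratic semidefinite optimization. *RAIRO Oper. Res.* **44** (2010) 251–265.

[3] B. Beckermann, A. Cortinovis, D. Kressner and M. Schweitzer, Low-rank updates of matrix functions II: rational Krylov methods. *SIAM J. Numer. Anal.* **59** (2021) 1325–1347.

[4] L. Chen, R. Peng and D. Wang, 2-norm flow diffusion in near-linear time, in *Proc. 62nd IEEE Symposium on Foundations of Computer Science* (2021).

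[5] Z. Darvay, New interior point algorithms in linear programming. *Adv. Model. Optim.* **5** (2003) 51–92.

[6] M. Dereziński and A. Sidford, Approaching optimality for solving dense linear systems with low-rank structure. Preprint (2025).

[7] P. Giselsson and S. Boyd, Linear convergence and metric selection for Douglas–Rachford splitting and ADMM. *IEEE Trans. Automat. Control* **62** (2017) 532–544.

[8] N. Gillis and P. Sharma, A semi-analytical approach for the positive semidefinite Procrustes problem. *Linear Algebra Appl.* **540** (2018) 112–137.

[9] P.-L. Lions and B. Mercier, Splitting algorithms for the sum of two nonlinear operators. *SIAM J. Numer. Anal.* **16** (1979) 964–979.

[10] Y.E. Nesterov and M.J. Todd, Primal-dual interior-point methods for self-scaled cones. *SIAM J. Optim.* **8** (1998) 324–364.

[11] D.J. Newman, Rational approximation to $|x|$. *Michigan Math. J.* **11** (1964) 11–14.

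[12] F. Permenter, A geodesic interior-point method for linear optimization over symmetric cones. arXiv:2008.08047 (2020).

[13] D.A. Spielman and S.-H. Teng, Nearly linear time algorithms for preconditioning and solving symmetric, diagonally dominant linear systems. *SIAM J. Matrix Anal. Appl.* **35** (2014) 835–885.

[14] K.C. Toh, An inexact primal-dual path following algorithm for convex quadratic SDP. *Math. Program.* **112** (2008) 221–254.

[15] P.M. Vaidya, A new algorithm for minimizing convex functions over convex sets. *Math. Program.* **73** (1996) 291–341.
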